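# Collision Cascades and the Sharp Kernel-Independent Threshold for Directional Bounded-Confidence Cucker–Smale Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the velocity spread below which the directional bounded-confidence Cucker–Smale (CS) model must flock, in dimension at least two, for all populations, positions, and nonincreasing heavy-tailed distance kernels. The threshold $D_\star$ is explicit. For the original gate it lies between $0.97$ and $0.972$ times the smaller confidence bound, however large the other bound is. Below $D_\star$, velocity balls are invariant. Above it, a cascade of three-cluster encounters permanently ejects an agent from a large swarm, using a kernel that differs from the standard one only on an arbitrarily short interval. For the unmodified kernel with exponent $0<\beta<1/2$ and the original gate, we also construct swarms that tied confidence aligns and directional confidence splits.

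## I. Introduction

The CS model flocks unconditionally when its distance kernel is nonincreasing and nonintegrable [3], [4]. Bounded confidence [5] makes this guarantee conditional. With a single tied gate of width $\epsilon$, initial velocities contained in a ball of diameter less than $\epsilon$ still align, and no larger diameter suffices. This criterion does not involve the population, the positions, or the particular kernel.

Jond [1] gates the radial and tangential parts of each relative velocity separately, and gives simulations in which this repairs polarization. The a priori certificate in [1, Corollary 2] requires $\sqrt2W_0<\min\{\epsilon_r,\epsilon_t\}$, where $W_0^2=\sum_i|v_i(0)-\bar v|^2$. Its proof applies to every kernel of the above type. For two equal camps, however, it allows a velocity gap of only order $n^{-1/2}$. Weaker conditions that use the two channels together are posed there as an open problem.

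The difficulty is that matrix weights do not preserve the convex hull of the velocities. Shu and Tadmor [6], [7] obtain alignment without a maximum principle, but need positive definite weights, which closed gates do not provide. For a discrete Vicsek analogue on a complete unweighted graph, Jond [2] proves small-spread contraction by treating the gates as a cubic perturbation. The polarized examples in [1] and [2] start with closed gates, so they do not show whether the dynamics can split a swarm whose gates are all open.

Our main contribution is a counterexample that meets the best possible spread criterion. Theorem 1 proves flocking below $D_\star$, and Theorem 2 disproves it at every larger spread within the same class of kernels. For the standard kernel with $0<\beta<1/2$, Theorem 3 shows that directional gating can be strictly worse than tied gating. Theorems 4 and 5 quantify the effects of gate shape and population for that kernel. The invariance argument is in the spirit of small-ball maximum principles for elliptic systems [8]. Enlarging a velocity ball by repeated collisions is an idea from lower bounds for the Boltzmann equation [9], [10]. Here the collisions must be assembled into one deterministic trajectory, and the escape must survive a nonintegrable interaction.

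## II. Directional Cucker–Smale Model

Consider $n$ agents in $\mathbb R^d$, $d\ge2$. With $d_{ij}=|p_j-p_i|$ and $e_{ij}=(p_j-p_i)/d_{ij}$, the model of [1] is

$$\dot p_i=v_i,\qquad \dot v_i=\frac1n\sum_{j\ne i}\phi(d_{ij})F(e_{ij},v_j-v_i),\tag{1}$$

$$F(e,w)=h_r(|P^rw|)P^rw+h_t(|P^tw|)P^tw,\qquad P^r=ee^{\mathsf T},\quad P^t=I-P^r.$$

Here $h_r=h_{\epsilon_r}$, $h_t=h_{\epsilon_t}$, and $h_c(s)=(1-s^2/c^2)_+^q$ with $q\ge1$. The original gate has $q=2$. Put $\epsilon=\min\{\epsilon_r,\epsilon_t\}$. The map $F$ is Lipschitz in $w$, and Lipschitz in $e$ for bounded $w$. It satisfies

$$|F|\le\min\{|w|,\epsilon_r+\epsilon_t\},\qquad w\cdot F\ge h_\epsilon(|w|)|w|^2,\qquad |F-w|\le q|w|^3/\epsilon^2.\tag{2}$$

The dynamics conserve momentum, dissipate kinetic energy, and commute with translations, rotations, and Galilean boosts.

A kernel is *admissible* if it is positive, nonincreasing, Lipschitz, and $\int_0^\infty\phi=\infty$. The standard kernel $\phi_\beta(s)=(1+s^2)^{-\beta}$ is admissible for $0\le\beta\le1/2$. The *spread* is the diameter of the smallest closed ball containing the initial velocities. A solution *flocks* if its relative velocities decay exponentially. It *ejects* agent $n$ if the differences $v_n-v_j$, $j<n$, converge to one vector of norm greater than $\epsilon_r$.

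**Assumption 1.** As in [1], solutions of (1) are understood to be collision-free.

**Lemma 1.** *For bounded Lipschitz $\phi$, almost every initial state generates a global collision-free solution.*

*Proof.* This is the usual measure argument (cf. [11]). Accelerations are bounded, so only a collision can end a solution. The vector field has bounded divergence, so the flow distorts measure by a bounded factor on $[0,T]$. Take initial states in a bounded set. A first collision before $T$ forces $\min d_{ij}\le C\tau$ at the preceding multiple of $\tau$. The states with this property have measure $O(\tau^d)$. Summing over the multiples gives $O(\tau^{d-1})$, which vanishes as $\tau\to0$. ∎

## III. Theoretical Analysis

### A. Invariant Velocity Balls

For $0<|w|<\epsilon$, let $\vartheta\in[0,\pi/2)$ be the angle between $w$ and $F(e,w)$. Define

$$D_\star=\inf_{|e|=1,\ 0<|w|<\epsilon}\frac{|w|}{\sin\vartheta}.$$

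If the two components of $w$ have lengths $x,y$, and $k$ is the gate on $y$ divided by the gate on $x$, then

$$\frac{|w|}{\sin\vartheta}=\frac{(x^2+y^2)\sqrt{x^2+k^2y^2}}{xy\,|1-k|}.\tag{3}$$

**Lemma 2.** *We have $\epsilon/\sqrt q\le D_\star\le\epsilon\min\{1,3/\sqrt q\}$. For $q=2$, $0.97\epsilon\le D_\star\le0.972\epsilon$.*

*Proof.* Normalize $\epsilon=1$ and label the components so that $k<1$. Then $k\ge h_1(y)$. With $z=x^2/y^2$, the inequality $1+z\ge\sqrt{1+2z}$ and Cauchy–Schwarz give

$$\frac{|w|}{\sin\vartheta}=\frac{y(1+z)\sqrt{1+k^2/z}}{1-k}\ge y\,\frac{1+\sqrt2\,h_1(y)}{1-h_1(y)}.$$

The general lower bound follows from $1-h_1(y)\le\min\{1,qy^2\}\le\sqrt q\,y$. For $q=2$, put $s=1-y^2$. The square of the right side is at least $(1+2.82s^2)/(1+s-s^2)$. This exceeds $0.97^2$ because $3.7609s^2-0.9409s+0.0591$ has negative discriminant.

For the upper bounds, put $y$ in the narrower channel. Then $k\le h_1(y)/h_1(x)$, and (3) increases with $k\in[0,1)$. The choice $(x,y)=(\eta^{2/3},1-\eta)$ gives the limit $1$ as $\eta\to0$. For $q\ge9$, the choice $(x^2,y^2)=(1/(4q),2/q)$ gives $k<0.19$ and a value below $3/\sqrt q$. For $q=2$, the choice $(x,y)=(0.09,0.94)$ gives $k<0.0138$ and a value below $0.972$. ∎

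**Theorem 1.** *For every $n$ and every admissible kernel, a solution of spread $D<D_\star$ flocks. Its velocities remain in their initial smallest enclosing ball.*

*Proof.* We first show that

$$|v'-c|\le|v-c|<D_\star/2\quad\Longrightarrow\quad(v-c)\cdot F(e,v'-v)\le0.\tag{4}$$

Let $w=v'-v\ne0$, and let $\omega$ be its angle with $c-v$. Then $\cos\omega\ge|w|/(2|v-c|)\ge\sin\vartheta$. Hence $\omega+\vartheta\le\pi/2$, which proves (4).

Let $c$ be the center of the initial ball. By (4), $\max_i|v_i-c|$ is nonincreasing, so every gate stays above $\kappa=h_\epsilon(D)>0$. Let $R$ and $W$ be the $\ell^2$ deviations of the positions and velocities from their means. Then $\dot R\le W$ and $\dot W\le-\kappa\phi(2R)W$. As in [4] and [1], $W+\kappa\int_0^R\phi(2s)\,ds$ is nonincreasing. Thus $R$ is bounded and $W$ decays exponentially. ∎

**Remark 1.** The tied law $F=h_\epsilon(|w|)w$ has $\vartheta=0$. The same proof shows that it flocks at every spread below $\epsilon$.

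### B. From Clusters to Agents

A *cluster solution* has masses $m_\alpha\ge0$ and solves (1) with the factor $1/n$ replaced by the mass of the acting cluster. Two clusters may coincide only at isolated times, and must then have different velocities. Velocities remain continuous at those times. All our cluster solutions lie in a plane.

**Lemma 3.** *Fix $\eta>0$ and a cluster solution of total mass one on $[0,T]$, with bounded Lipschitz kernel $\phi\ge0$. There is $\delta>0$ with the following property, for every $n$ and every Lipschitz $\chi\ge0$.*

*Divide the agents into groups whose population fractions and initial states are within $\delta$ of the cluster masses and states. Evolve them with kernel $\phi+\chi$, allowing extra accelerations of size at most $\delta$. Then each agent stays within $\eta$ of its cluster, in position and velocity, until time $T$ or until $\chi$ first acts between different groups.*

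*Proof.* Assume $\eta<D_\star/2$, and stop also when an error reaches $\eta$. Let $\zeta(t)$ be the running maximum of the velocity errors, held constant after stopping. Position errors are at most $\xi=\delta+\int_0^t\zeta$. By (4), forces within a group cannot increase a maximal velocity error. If $\ell(t)$ is the least distance between clusters, the remaining forces give

$$\zeta(t)\le C\delta+C\int_0^t\big(\zeta+\xi+\min\{1,\xi/\ell\}\big),$$

with $C$ independent of $n$ and $\chi$.

Along any sequence with $\delta\to0$, Fatou's lemma shows that $\bar\zeta=\limsup\zeta$ satisfies this inequality with $\delta=0$ and $\bar\xi=\int_0^t\bar\zeta$. Suppose $\bar\zeta=0$ on $[0,t_0]$. Just after $t_0$, we have $\bar\xi\le(t-t_0)\bar\zeta$ and $\ell\ge c(t-t_0)$. Grönwall's inequality extends the interval on which $\bar\zeta$ vanishes. Hence $\bar\zeta\equiv0$, and the errors tend to zero uniformly. ∎

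Let $0<\beta\le1/2$. Call a cluster solution with kernel $\phi_\beta$ and total mass one *ejecting* if it has a massless cluster, the *runner*, such that:

- the other clusters have bounded mutual distances;
- the runner's velocity relative to each of them tends to one vector $w_\infty$ with $|w_\infty|>\epsilon_r$.

**Lemma 4.** *For each ejecting cluster solution there are $T,\eta>0$ with the following property. Let $n\ge2$, and use a kernel $\phi_\beta+\chi$ with Lipschitz $\chi\ge0$ supported in $[0,1]$. Suppose that at time $T$ the state of agent $n$ is within $\eta$ of the runner, and every other state is within $\eta$ of another cluster. Then agent $n$ is ejected.*

*Proof.* Let $\bar p,\bar v$ be the means over $j<n$, and write

$$r=p_n-\bar p,\quad w=v_n-\bar v,\quad u_j=v_j-\bar v,\quad U=\max_{j<n}|u_j|,\quad X=\max_{j<n}|p_j-\bar p|.$$

Given $\theta>0$, choose $T,\eta$ so that at time $T$ the quantities $U$, $|w-w_\infty|$, $1/|r|$, and the angle between $r$ and $w_\infty$ are at most $\theta$. We also have $X(T)\le X_0$, with $X_0$ independent of $\theta$.

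Fix a small $\theta_0$ and take $\theta\ll\theta_0$. Work on the maximal interval from $T$ on which $X\le X_0+1$ and $U,|w-w_\infty|\le\theta_0$. On this interval $|r|$ increases at rate at least $\epsilon_r/2$, and every radial gate of agent $n$ is closed.

Let $P$ project onto $r^\perp$. The force of agent $n$ on agent $j$, before division by $n$, is $g_jPw$ with $g_j\ge0$, plus an error of size at most

$$E=C|r|^{-2\beta}(U+1/|r|).$$

Thus $|\dot w+gPw|\le E$, where $g$ is the mean of the $g_j$. Since $|r|$ increases, $z=|Pw|=|r\wedge w|/|r|$ satisfies $\dot z\le-gz+E$. Integrating from $T$,

$$I:=\int(gz+E)\le C\theta+2\int E.$$

At an index with $|u_i|=U$, we have $u_i\cdot(u_j-u_i)\le-|u_j-u_i|^2/2$. For small $\theta_0$, the last bound in (2) gives $u_i\cdot F(e_{ij},u_j-u_i)\le-|u_j-u_i|^2/4$. Since $\sum_{j<n}u_j=0$,

$$\dot U\le-\kappa U+2(gz+E),\qquad\kappa=\phi_\beta(2X_0+2)/8.$$

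Therefore $U+\kappa\int U\le\theta+2I$. Also $\int E\le C\theta^{2\beta}(1+\int U)$. For small $\theta$, these estimates make $I$, $U$, and $\int U$ all $O(\theta^{2\beta})$.

The variation of $w$ is at most $I$, and that of $X$ is at most $\int U$. The interval is therefore infinite, $U\to0$, and $w$ converges to a vector close to $w_\infty$. ∎

### C. A Three-Cluster Amplifier

We now use the short-range kernel $\sigma(s)=(1-s)_+$, with no restriction on total mass. A *scattering solution* is a cluster solution for $\sigma$ on all of $\mathbb R$ such that:

- clusters never coincide, and do not interact before some time;
- each velocity has a limit $u$ as $t\to+\infty$, with $p(t)-tu$ bounded for $t\ge0$.

We call the initial and limiting velocities *incoming* and *outgoing*.

In the next lemma, one cluster pushes a lighter cluster out of a velocity disk. A third removes the pusher before it can undo the push. The gain must be independent of the light mass, because that cluster will serve as a heavy cluster in the next encounter.

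**Lemma 5.** *Let $\rho_0>D_\star/2$. There are $\rho<\rho_0$ and $\eta_0>0$ such that, for every $m\ge0$, some three-cluster scattering solution has these properties. Its incoming velocities are distinct. A cluster of mass $m$ has outgoing speed in $[\rho+\eta_0,\rho_0]$. The other five incoming and outgoing speeds are at most $\rho$.*

*Proof. Step 1: geometry.* Choose $e,w,\rho_1$ with $|w|<\epsilon$ and $|w|/\sin\vartheta<2\rho_1<2\rho_0$. Place $u_1$ and $u_2=u_1+w$ on the circle $|u|=\rho_1$, so that $F(e,w)$ and $\nu=-u_1/\rho_1$ lie on opposite sides of $w$. The angle $\omega$ between $w$ and $\nu$ satisfies $0<\cos\omega=|w|/(2\rho_1)<\sin\vartheta$. Hence

$$F(e,w)\cdot\nu<0<w\cdot\nu.$$

Both gates are positive, so $P^rw\cdot\nu$ and $P^tw\cdot\nu$ have strictly opposite signs. In particular, $e$ is neither parallel nor perpendicular to $\nu$. Orient $e$ so that $x=-w\cdot e>0$.

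There is a unit vector $f$ with

$$f\cdot w>0,\qquad|(e+f)\cdot\nu|>1.$$

If $e\cdot\nu>0$, take $f=\nu$. Otherwise $P^rw\cdot\nu=x|e\cdot\nu|>w\cdot\nu$, so $|e\cdot\nu|>\cos\omega$. The unit vector $f_0\perp w$ with $f_0\cdot\nu=-\sin\omega$ then has $|(e+f_0)\cdot\nu|>\cos\omega+\sin\omega\ge1$. Tilt $f_0$ slightly toward $w$.

Choose $u_3$ on the circle near $u_1$, on the side where $w'=u_3-u_1$ has $x'=w'\cdot e>0$. As $u_3\to u_1$, the direction of $w'$ and the vector $F(e,w')/x'$ converge to vectors perpendicular to $\nu$. We can therefore fix $u_3$ so that

$$J\cdot\nu<0,\qquad J:=\frac{F(e,w)}x+\frac{F(e,w')}{x'},\tag{5}$$

$$|u_3-u_2|<\epsilon,\qquad(u_3-u_2)\cdot f<0,\qquad\min_{t\in\mathbb R}|e+f+tw'|>1.\tag{6}$$

*Step 2: the solution.* Give the clusters masses $m,M,M^2$ and incoming velocities $u_1,u_2,u_3$. We will fix a small $a>0$, independent of $m$, and let $M\to\infty$.

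Set $p_1(0)=0$ and $p_2(0)=e$, so these two clusters first interact at time zero. Aim cluster 3 to reach $p_2(t_a)+f$ at $t_a=a/\sqrt M$. Until then $v_2=u_2+O(1/M)$. By (6), cluster 3 is out of range of both others before $t_a$.

Put $s=\sqrt M\,t$, $z=\sqrt M(1-d_{12})$, and $S=a(2+x/x')$. While clusters 1 and 3 do not interact,

$$\frac{dv_1}{ds}=z_+F(e_{12},v_2-v_1),\qquad\frac{dz}{ds}=-(v_2-v_1)\cdot e_{12}.\tag{7}$$

The kinetic energy in the frame of $u_3$ is $O(M)$. Hence $v_2$ is bounded and $v_3\to u_3$, uniformly in time. By (7), $v_1$ and $z$ are bounded for $0\le s\le S$. Positions move by $O(M^{-1/2})$ on this interval, so clusters 1 and 3 indeed stay out of range. The acceleration that cluster 1 exerts on cluster 2 has $L^1$ norm $O(1/M)$ there.

*Step 3: capture of cluster 2.* Put $\hat s=M(t-t_a)$, $y=v_3-v_2$, and $\hat z=M(1-d_{23})$. Then

$$\frac{dy}{d\hat s}=-(1+M^{-1})\hat z_+F(e_{23},y)+\varphi,\qquad\frac{d\hat z}{d\hat s}=-y\cdot e_{23},$$

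where $\int|\varphi|\,d\hat s=O(1/M)$. On bounded $\hat s$-intervals, the solution converges to that of the system with $M=\infty$, $e_{23}=f$, and $\varphi=0$. In that system $y\cdot f$ stays negative, so $\hat z$ increases strictly from zero. By (2) and (6), $y$ decays exponentially.

Consequently there is $z_0>0$ such that, for any large fixed $\hat s_0$ and then large $M$, we have $\hat z(\hat s_0)\ge2z_0$ and $|y(\hat s_0)|$ as small as desired. As long as $\hat z\ge z_0$ and $|y|\le\epsilon/2$,

$$|y(\hat s)|+z_0h_\epsilon(\epsilon/2)\int_{\hat s_0}^{\hat s}|y|\le|y(\hat s_0)|+O(1/M).\tag{8}$$

Since $|d\hat z/d\hat s|\le|y|$, both conditions persist. Thus $v_2\to u_2$ for $0\le s<a$, and $v_2\to u_3$ for $a<s\le S$.

*Step 4: the push.* Pass to the limit in (7), where $e_{12}\to e$. For small $a$, the limiting solution on $[0,S]$ satisfies

$$v_1=u_1+O(a^2),\qquad z=\min\{xs,\ xa-x'(s-a)\}+O(a^3).$$

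Hence $z(S)<0$, and integration gives

$$v_1(S)=u_1+\tfrac12(xa)^2J+O(a^4).$$

By (5), its norm lies strictly between $\rho_1$ and $\rho_0$ when $a$ is small.

*Step 5: release.* After $s=S$, and as long as cluster 1 is free, (8) continues to hold. Both $v_2-v_1$ and $v_3-v_1$ are then within $O(a^2)+o(1)$ of $w'$. The component of $p_2-p_1$ along $e_{12}(S)$ starts above one and increases. The vector $p_3-p_1$ stays in a narrow cone about the ray $e+f+\mathbb R_+w'$. For small $a$ and large $M$, this cone misses the unit disk by (6).

So cluster 1 is free forever. Clusters 2 and 3 stay at distance close to one and converge exponentially to a common velocity $u_3+o(1)$. Fix $a$, write the norm in Step 4 as $\rho_1+3\eta_0$, and set $\rho=\rho_1+\eta_0$. These constants do not depend on $m$. Finally take $M$ large, depending on $m$. ∎

### D. The Cascade and the Sharp Threshold

**Lemma 6.** *Let $\rho_0,\eta_0$ be as in Lemma 5. Suppose $m\ge0$ and $\rho_0\le r\le|v|<r+\eta_0$. There is a scattering solution with incoming speeds below $\rho_0$ in which a cluster of mass $m$ has outgoing velocity $v$, and all other outgoing speeds are below $r$.*

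*Proof.* Call $u$ *attainable* if, for every mass, there is a scattering solution with incoming speeds below $\rho_0$ in which a cluster of that mass, the *product*, leaves with velocity $u$ and all others leave more slowly. A single free cluster shows that every $|u|<\rho_0$ is attainable. We prove the lemma assuming that every $|u|<r$ is attainable. This advances the assumption from $r$ to $r+\eta_0$, so induction completes the proof.

Rotate and boost the amplifier so that its output is $v$ and its disk of radius $\rho$ is centered on the segment $[0,v]$. This is possible because the output is within $\rho_0\le|v|$ of the center. Every point of the disk then has norm at most $|v|-\eta_0<r$. Call this solution $\mathcal G$, and its incoming velocities $u_1,u_2,u_3$.

Choose solutions $\mathcal S_k$ producing $u_k$ with the masses required by $\mathcal G$. Each product is eventually free, since no other cluster of $\mathcal S_k$ shares its outgoing velocity. It remains to join these four solutions without unintended encounters.

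First rotate $\mathcal S_k$ slightly in the frame moving with $u_k$. By avoiding finitely many angles, we ensure that none of its incoming or outgoing velocities $u\ne u_k$ lies on a line joining $u_k$ to a different incoming or outgoing velocity of $\mathcal G$. Its incoming speeds stay below $\rho_0$.

Next translate $\mathcal S_k$ so that its product eventually follows the $k$th incoming world line of $\mathcal G$. Then shift it in space-time by $-\Lambda s_k(1,u_k)$, where $s_k\in(1,2)$ and $\Lambda$ is large. The product's final world line is unchanged. All clusters of $\mathcal S_k$ stay within a distance independent of $\Lambda$ of the finitely many lines

$$\ell_{k,u}=-\Lambda s_k(1,u_k)+\mathbb R(1,u),$$

where $u$ ranges over its incoming and outgoing velocities.

For $k\ne l$, the lines $\ell_{k,u}$ and $\ell_{l,u'}$ meet exactly when

$$s_k(1,u_k)-s_l(1,u_l)\in\operatorname{span}\{(1,u),(1,u')\}.$$

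If this holds for two values of $s_k/s_l$, then $u$ and $u'$ lie on the line through $u_k$ and $u_l$. Our rotations then force $(u,u')=(u_k,u_l)$. For generic $s_1,s_2,s_3$, only these pairs of lines meet, and they meet at time zero.

The clusters of $\mathcal G$ stay near lines $\mathbb R(1,u')$. For $u\ne u_k$, the rotations also ensure that $\ell_{k,u}$ meets such a line only if $u'=u_k$. The meeting time is then $-\Lambda s_k<-\Lambda$.

Use the union of the $\mathcal S_k$ for $t\le-\Lambda/2$. For $t\ge-\Lambda/2$, replace the three products by $\mathcal G$. For large $\Lambda$ the definitions agree near $-\Lambda/2$. The line configuration scales with $\Lambda$, so on each half-line of time, clusters from different pieces are at distance at least $c\Lambda-O(1)$. The union is therefore a scattering solution with the required speeds. ∎

**Theorem 2.** *Let $q\ge1$, $\epsilon_r,\epsilon_t>0$, $0<\beta\le1/2$, and $D>D_\star$. There is $A>0$ such that, for all sufficiently small $\gamma>0$ and all sufficiently large $n$, the admissible kernel*

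$$\phi(s)=\phi_\beta(s)+\frac A\gamma\Big(1-\frac s\gamma\Big)_+\tag{9}$$

*ejects an agent from a positive-measure set of initial states of spread less than $D$. Hence $D_\star$ is exactly the supremum of the spreads that guarantee flocking for all populations, positions, and admissible kernels.*

*Proof.* Apply Lemma 6 with $\rho_0=\min\{D/2,\epsilon_r\}$, $r=\epsilon_r$, $m=0$, and $|v|=\epsilon_r+\eta_0/2$. The product leaves faster than $\epsilon_r$, and every other cluster leaves more slowly than $\epsilon_r$. Add a resting cluster, the *bulk*, out of range of all trajectories. This is possible because they lie near finitely many lines. The bulk's mass does not affect the solution.

On a larger scale, the outgoing clusters resemble an explosion. Consider the cluster solution for $\phi_\beta$ in which a unit mass rests at the origin and, at time zero, emits one massless cluster with each nonzero outgoing velocity $u$. The fastest moves uniformly, because its radial gate is closed and its tangential velocity is zero. Each other cluster moves along a ray and satisfies

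$$\int_0^{|p(t)|}\phi_\beta(s)\,ds=\int_{|v(t)|}^{|u|}\frac{ds}{h_r(s)}.$$

Its position stays bounded and its speed tends to zero. On a common ray, the speed at a given radius increases strictly with $|u|$, so no clusters meet after time zero. This cluster solution is ejecting. Take $T,\eta$ from Lemma 4.

For distinct outgoing velocities $u,u'$, let $k=(u'-u)/|u'-u|$. There are $t_0,c>0$ such that the corresponding clusters have relative velocity at least $c$ along $k$ on $[0,t_0]$, and distance at least $c$ on $[t_0,T]$. Reduce $\eta$ below $c/3$, and take $\delta$ from Lemma 3.

Return to the scattering solution. Make the bulk so heavy that all other clusters together have mass fraction below $\delta/2$, and let $A$ be the total mass. Choose $t_-$ before all interactions. Choose $t_+$ so late that velocities are within $\delta/2$ of their outgoing values, and clusters with different outgoing velocities are separated by more than $2$ along $k$.

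In the variables $(t/\gamma,p/\gamma)$, system (1) with kernel (9) has kernel $A\sigma$ and extra accelerations of size $O(\gamma)$. Apply Lemma 3 on $[t_-,t_+]$, with masses divided by $A$ and agent $n$ alone representing the product. For small $\gamma$ and large $n$, this gives an open set of initial states of spread less than $D$. At time $\gamma t_+$, in the original units, their solutions satisfy:

- positions are $O(\gamma)$;
- velocities are within $\delta$ of the outgoing values;
- agents with different outgoing values are separated by more than $\gamma$ along $k$.

Regroup the agents by outgoing velocity, restart the clock, and compare with the explosion by Lemma 3. Take $\chi$ to be the second term of (9). On $[0,t_0]$ the separations along $k$ increase. On $[t_0,T]$ the distances between groups exceed $c/3>\gamma$. Thus $\chi$ never acts between groups, and Lemma 4 applies at time $T$. Lemma 1 supplies Assumption 1 for almost every state in the open set. The last assertion follows with Theorem 1. ∎

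**Remark 2.** For $q=2$, Lemma 2 shows that widening the larger confidence bound changes $D_\star$ by less than $0.3\%$. A kernel-independent spread criterion can thus gain almost nothing from a wide second channel. For $D_\star<D<\epsilon$, all gates in Theorem 2 start open, yet the persistent excitation condition of [1] fails, since it would imply consensus.

## IV. Explicit Examples for the Standard Kernel

Throughout this section, $\phi=\phi_\beta$ with $0<\beta<1/2$. This includes the value $\beta=1/4$ simulated in [1]. Let $D_\beta$ be the supremum of the $D$ such that, for every $n$, every solution of spread at most $D$ flocks. Theorem 1 and a pair of radially receding agents give $D_\star\le D_\beta\le\epsilon_r$.

Each example has a runner on the first coordinate axis and two mirror-image *wings*. Relative to the runner, the wings have positions $(L,\pm a)$ and velocities $(-V,\mp u)$. Let $\psi$ be the polar angle of $(L,a)$, and put $g_r(s)=sh_r(|s|)$ and $g_t(s)=sh_t(|s|)$. The runner's axial acceleration per unit of total wing mass is

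$$f=\phi_\beta\big(\sqrt{L^2+a^2}\big)\big[g_t(s_t)\sin\psi-g_r(s_r)\cos\psi\big],\tag{10}$$

where $s_t=u\cos\psi-V\sin\psi$ and $s_r=V\cos\psi+u\sin\psi$. Closing wings therefore pull the runner forward through the tangential channel.

Since $|g_r(s)|\le2(\epsilon_r-|s|)_+$, for $V\ge0$ and $|u|\le\epsilon_r$ we have

$$|f|\le C\phi_\beta(|L|)\big(|\sin\psi|+(\epsilon_r-V)_+\big),\tag{11}$$

with $C$ independent of $q$. Moreover, if $V\ge\epsilon_r/2$ and $0<a\le a_1e^{-(t-t_1)/\tau}$ for $t\ge t_1$, then

$$\int_{t_1}^\infty\sin\psi\,dt\le C(1+\tau)\sqrt{a_1}.\tag{12}$$

Indeed, $|L|\le\sqrt{a_1}$ for a time $O(\sqrt{a_1})$, and otherwise $\sin\psi\le a/\sqrt{a_1}$.

### A. Splitting a Swarm That Tied Confidence Aligns

**Theorem 3.** *Let $0<\beta<1/2$ and $q>1$. There is $D<\epsilon_r$ such that, for all large $n$, a positive-measure set of initial states of spread less than $D$ leads to ejection. Consequently, when $\epsilon_r\le\epsilon_t$, we have $D_\beta=\epsilon_r$ if and only if $q=1$.*

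*Proof.* We first compute with massless wings. Let $R\to\infty$, and put $\tau=1/\phi_\beta(R)\sim R^{2\beta}$ and $K=(\log R)^2$. A unit bulk rests at the origin. The upper wing starts at radius $r=R$, with clockwise tangential speed $\omega=1/R$ and radial velocity $\xi=2/(\epsilon_rR^2)$. Its equations are

$$\dot\omega=-\big(\phi_\beta(r)h_t(\omega)+\xi/r\big)\omega,\qquad\dot\xi=\omega^2/r-\phi_\beta(r)g_r(\xi).$$

By (2), its total displacement is $O(\tau/R)$. Thus, uniformly in time, $r\sim R$, $\dot\omega\sim-\omega/\tau$, and $0<\xi\le CR^{-2}e^{-t/(2\tau)}$.

Rotate the trajectory so that it ends on the positive first axis. Its polar angle is then $\int_t^\infty\omega/r\sim\tau\omega/R$. Its height $a$ and axial velocity $b$ satisfy

$$a\sim\tau\omega,\qquad u=-\dot a\sim\omega,\qquad0<b\le CR^{-2}e^{-t/(2\tau)},\qquad b(0)\sim\frac2{\epsilon_rR^2}.$$

In particular, $b(0)^2+u(0)^2<\epsilon_rb(0)$. Both wing velocities start inside the disk whose diameter joins $0$ to $(\epsilon_r,0)$.

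Start a massless runner with velocity $(\epsilon_r,0)$ at $L(0)=L_0=2\epsilon_rK\tau=o(R)$. The spread is exactly $\epsilon_r$. The runner recedes uniformly from the bulk, and $V=\epsilon_r-b$. For $t\le K\tau$,

$$L_0/2\le L\le L_0,\qquad s_t\sim u,\qquad g_r(s_r)\le CR^{-2q}e^{-t/(2\tau)}.$$

Since $\int_0^{K\tau}ua\,dt\sim\tau^2/(2R^2)$, formula (10) gives

$$R^2\int_0^{K\tau}f\,dt\ge\tau\phi_\beta(L_0)\Big(\frac cK-CR^{2-2q}\Big)\longrightarrow\infty.$$

Here we used $q>1$ and $\tau\phi_\beta(L_0)/K\asymp\tau^{1-2\beta}K^{-1-2\beta}$. By (11) and (12), $\int_{K\tau}^\infty|f|=O(\tau e^{-K/4})=o(R^{-2})$. Fix $R$ so large that

$$Q:=\int_0^\infty f\,dt-b(0)>0.$$

Now give each wing mass $\mu/2$ and the bulk mass $1-\mu$, keeping the initial state. The wing velocity $y$ relative to the bulk satisfies $\dot y=-(1-\mu)\phi_\beta F(e,y)+O(\mu|y|)$. It decays exponentially, uniformly for small $\mu$. The symmetric equations are regular across $a=0$, and $a=\dot a=0$ is invariant. Any meeting of the wings therefore occurs with different velocities.

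Let $Z$ be the runner's velocity relative to the bulk, and let $\mu f_b$ be the bulk's axial acceleration. Then

$$\dot Z=-(1-\mu)\phi_\beta\,g_r(Z)+\mu(f-f_b).$$

At $\mu=0$ we have $f_b=-\dot b$, so $\int_0^\infty(f-f_b)=Q$. On a fixed interval $[0,t_1]$, Grönwall's inequality gives $Z-\epsilon_r=O(\mu)$. The first term is then $O(\mu^q)=o(\mu)$. For large $t_1$ and then small $\mu$,

$$Z(t_1)>\epsilon_r+\mu Q/2,\qquad L(t_1)<-\epsilon_rt_1/2.$$

Afterwards, while $Z\ge\epsilon_r$, (11) gives $|\dot Z|\le C\mu(t^{-1-2\beta}+e^{-ct})$, with constants independent of $t_1$ and $\mu$. For large $t_1$, the remaining variation is below $\mu Q/4$. The cluster solution is therefore ejecting.

Lemmas 3 and 4 allow a perturbation of the initial state whose size is independent of $n$. Use it to contract the velocities slightly, and apply Lemma 1. For $q=1$ and $\epsilon_r\le\epsilon_t$, Lemma 2 gives $D_\star=\epsilon_r$. ∎

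By Remark 1, the tied law with bound $\epsilon_r$ flocks from every one of these initial states.

### B. Sensitivity to the Gate Exponent

The simulations in [1] deteriorate when $q$ increases. The tied threshold does not depend on $q$, whereas the directional threshold tends to zero.

**Theorem 4.** *Fix $0<\beta<1/2$ and $\epsilon_r\le\epsilon_t$. For all large $q$,*

$$\epsilon/\sqrt q\le D_\beta\le C_\beta\,\epsilon\sqrt{\log q/q}.$$

*Proof.* The lower bound follows from Lemma 2. For the upper bound, let $N$ be a large constant depending on $\beta$, and set

$$u_0=\epsilon\sqrt{N\log q/q},\qquad G=\int_0^{u_0}\frac{ds}{h_r(2s)}=q^{4N-1/2+o(1)}.$$

Take wings of mass $1/2$ moving directly toward each other, so that $\dot a=-u$ and $\dot u=-\phi_\beta(2a)h_r(2u)u$. Start at $u=u_0$ and $a=a_0$, where $\int_0^{a_0}\phi_\beta(2s)\,ds=G$. Then $a_0^{1-2\beta}\asymp G$, and at all times

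$$\int_0^u\frac{ds}{h_r(2s)}=\int_0^a\phi_\beta(2s)\,ds.$$

Thus $u$ is a concave function of $a$ with slope at most one. With $\tau=a_0/u_0$, we obtain $a/\tau\le u\le a$ and $0<a\le a_0e^{-t/\tau}$.

Put $\theta=2/(3+6\beta)>1/3$ and $K=(\log G)^2$. Start a massless runner with $V=3u_0$ and $L=L_0=a_0G^\theta$. For $N$ large, both $K^2G^{1/3-\theta}$ and $KG^{-2\beta\theta}$ are $o(u_0)$.

Work on the maximal interval in $[0,K\tau]$ on which $5u_0/2\le V\le KG^{1/3}$. There $L\sim L_0$, $u/2\le s_t\le u$, and $s_r\ge2u_0$. Since $Gh_r(2u_0)\le u_0$, the radial term of (10) changes $V$ by at most

$$CL_0^{-2\beta}h_r(2u_0)K\tau\le CKG^{-2\beta\theta}=o(u_0).$$

The tangential term is nonnegative, and its integral is at most $Ca_0^2L_0^{-1-2\beta}\le CG^{1/3}$. The interval is therefore all of $[0,K\tau]$.

Over this interval the tangential impulse is at least $c\,h_r(u_0)G^{1/3}=q^{N/3-1/6+o(1)}$, which tends to infinity. By (11) and (12), the later variation of $V$ is $O((1+\tau)\sqrt{a_0}\,e^{-K/2})=o(1)$. The cluster solution is ejecting, and its spread is at most $4u_0$. Lemmas 1, 3, and 4 give $D_\beta\le4u_0$. ∎

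### C. Transient Growth with Population

Theorem 1 excludes all overshoot below $D_\star$. At spread $2\epsilon$, energy dissipation bounds relative speeds by $\sqrt2W_0\le\epsilon\sqrt{2n}$. This order is attained, whichever channel is narrower.

**Theorem 5.** *Let $0<\beta<1/2$, $q\ge1$, and $\epsilon_r,\epsilon_t>0$. For every odd $n\ge3$, some solution of spread at most $2\epsilon$ reaches a relative speed greater than $\epsilon\sqrt n/2$.*

*Proof.* Multiply positions by $\Lambda$ and measure time in units of $\Lambda^{2\beta}$. As $\Lambda\to\infty$, cluster solutions with distinct positions converge on bounded intervals to those of a system with frozen positions and weights $d_{ij}^{-2\beta}$. In the frozen planar system, rotating all velocities by a right angle exchanges the channels. We may thus assume $\epsilon=\epsilon_r$.

Give the runner mass $1/n$ and each wing mass $(n-1)/(2n)$. Take $L=\sqrt n$, $a=1$, and initially $u=V=\epsilon$. While all radial gates are closed,

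$$\dot V=\lambda g_t(s_t)\sin\psi,\qquad\dot u=-\frac\lambda n\,g_t(s_t)\cos\psi,\qquad\lambda=(n+1)^{-\beta}.$$

The quantity $V+\sqrt n\,u$ is conserved, and $s_t$ decreases to zero from a value in $(0,\epsilon)$. Hence $V\to\epsilon(1+\sqrt n)/2$ and $u\downarrow\epsilon(1+n^{-1/2})/2$. Throughout, $2u>\epsilon$, and $s_r$ increases from $\epsilon(\cos\psi+\sin\psi)>\epsilon$. So the radial gates do stay closed.

Choose a time at which $V>\epsilon\sqrt n/2$, take $\Lambda$ large, and apply Lemmas 1 and 3 with slightly contracted initial velocities. ∎

## V. Conclusion

Over the class of admissible kernels, directional bounded confidence has the exact flocking threshold $D_\star$. Once a single interaction can point out of a velocity ball, a large swarm can repeat that push until an agent escapes. For two equal camps, the velocity gap certified in [1] can therefore be enlarged by a factor of order $\sqrt n$. No spread criterion valid for all admissible kernels can go beyond $D_\star$.

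For the standard kernel with $0<\beta<1/2$, the original gate, and $\epsilon_r\le\epsilon_t$, we have shown that $0.97\epsilon\le D_\beta<\epsilon$. We have not determined the exact value of $D_\beta$, its order when $\epsilon_t\ll\epsilon_r$, or whether the logarithm in Theorem 4 is needed. The populations required in Theorems 2–4 are also not quantified.
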